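# Limits of Graph Factorization for Input-Queued Switches with Non-Uniform Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Zhong proved that uniform random arrivals to an $n\times n$ input-queued switch, with $\mu$ packets per port on average, contain $\mu-O(\sqrt{\mu\log n})$ disjoint full matchings with high probability, and they based a batching policy on this fact. We study how far both results can be pushed. Let the arrival rates be proportional to a doubly stochastic matrix with entries at most $\kappa/n$. In the worst case over such matrices, the number of full matchings falls short of $\mu$ by $\Theta(\min\{\mu,\sqrt{\mu(\kappa+\log n)}\})$. When $\mu/\log n\to\infty$, this number equals the minimum degree with high probability if $\kappa\le(1-\varepsilon)\log_2 n$, and it need not if $\kappa\ge(16\pi/9+\varepsilon)\log n$. We deduce queue-size lower bounds for policies that start empty and serve only full matchings during their first batch. At load $1-1/n$ and batch length of order $n^2\log n$, the Xu–Zhong bound $O(n^{7/3}\log n)$ is optimal for two-level policies under uniform rates. For some non-uniform rates, every full-matching policy has expected queue size $\Omega(n^{5/2}\sqrt{\log n})$, and an online policy attains this order within the batch.

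## 1. Introduction

An $n\times n$ input-queued switch has one queue for each pair of an input and an output. In each time slot it serves a matching between inputs and outputs. Shah, Tsitsiklis and Zhong [11] conjectured that at load $\rho$ the optimal expected total queue size has order $n/(1-\rho)$. This is known when $\rho$ is very close to $1$ in terms of $n$ [8, 13]. For other loads, progress has come largely from batching policies [9, 12, 15, 16].

Xu and Zhong [16] introduced the *lower envelope* of a queue matrix, which is a regular spanning subgraph of the corresponding bipartite multigraph. It splits into full matchings, so it can be served without waste. They showed that under uniform rates the largest lower envelope has degree $\mu-O(\sqrt{\mu\log n})$, where $\mu$ is the mean degree. Serving such envelopes on subintervals of a batch gives expected queue size $O(n(1-\rho)^{-4/3}\log f)$, where $f=\max\{n,(1-\rho)^{-1}\}$. Ameen and Wang [1] recently nested this construction over $k$ levels and replaced $4/3$ by $2^k/(2^k-1)$.

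Both papers assume uniform rates, and Xu and Zhong point out that their analysis depends on this. We show how much of the dependence is real. We measure non-uniformity by $\kappa\in[1,n]$, a bound on the ratio of the largest rate to the average rate.

Our main contribution is the worst-case order of the largest lower envelope for every $\kappa$. It has a transition at $\kappa\asymp\log n$. Below the transition, the theorem of [16] improves to an identity when $\mu\gg\log n$: the largest envelope is exactly the minimum degree. Above it, the shortfall can have order $\sqrt{\mu\kappa}$, although all degrees lie within $O(\sqrt{\mu\log n})$ of $\mu$. This yields the lower bounds in Table 1.

**Table 1.** Orders of our lower bounds on the peak expected total queue size, for $1-\rho=1/n$ and batch length of order $n^2\log n$. Here $\theta_k=2^{k-1}/(2^k-1)$. The policy classes are defined in Section 2.

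| Policy class | Uniform rates | Worst-case rates |
|---|---|---|
| Two levels | $n^{7/3}\log n$, attained in [16] | $n^{8/3}\log^{2/3}n$ |
| $k$ levels, $k$ fixed | $n^{1+2\theta_k}\log n$, attained in [1] | $n^{2+\theta_k}\log^{\theta_k}n$ |
| Full matchings only | $n^2\log n$, attained within the batch (Theorem 4) | $n^{5/2}\sqrt{\log n}$, attained within the batch (Theorem 4) |

The closest work on non-uniform random graphs concerns a single perfect matching in a random subgraph of an $(n/\kappa)$-regular bipartite graph. Goel, Kapralov and Khanna [5] proved that mean degree $O(\kappa\log n)$ suffices, using a decomposition into well-connected pieces and Karger's cut counting. They also introduced the parallel chains that we adapt in Section 5.2. In Theorem 1 the product $\kappa\log n$ becomes a sum, and the conclusion is a nearly complete packing of perfect matchings.

Glebov, Luria and Simkin [4] proved that for $\kappa=o(\log^{1/3}n)$ a perfect matching appears when the last isolated vertex disappears. Lemma 3 develops their idea of grouping sparse cuts into few classes. Packing results governed by the minimum degree are familiar for homogeneous random graphs; see [3, 7].

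Our lower bounds concern policies that start empty and insist on exactly full matchings. They do not contradict the conjecture of [11].

### 1.1. Organization

Section 2 gives the model, Section 3 the results, and Section 4 the tools we quote. Section 5 proves the theorems on lower envelopes. Section 6 describes an online policy, and Section 7 proves the scheduling bounds. Section 8 lists open questions.

### 1.2. Notation

Logarithms are natural unless a base is shown. "With high probability" (whp) means with probability tending to $1$ as $n\to\infty$. The letter $c$ denotes a positive absolute constant whose value may change. Throughout,
$$h=\kappa+\log n,\qquad h_f=\kappa+\log f.$$

## 2. Input-Queued Switch Model

Let $V$ be the set of $2n$ *ports*, consisting of $n\ge2$ inputs and $n$ outputs. A *profile* is a doubly stochastic matrix $\Lambda=(\lambda_{ij})$. We call $\lambda_{ij}$ the *weight* of the input–output pair $(i,j)$. Let $\mathcal D_\kappa$ be the set of profiles with all weights at most $\kappa/n$. Thus $\mathcal D_1$ contains only the uniform profile, and $\mathcal D_n$ contains every profile.

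The switch starts empty. In each slot the policy serves a matching, and then a packet arrives to queue $(i,j)$ with probability $\rho\lambda_{ij}$, independently over pairs and slots. Let $Q_{ij}(\tau)$ be the queue size at the start of slot $\tau$. Let $\mathbf A(\tau)$ be the matrix of arrivals in slots $1,\dots,\tau$.

A *queue matrix* $\mathbf q$ has non-negative integer entries. The *degree* of a port is its row or column sum, and $\delta(\mathbf q)$ is the minimum degree. As in [16], a *$\beta$-lower envelope* of $\mathbf q$ is a queue matrix $\mathbf g\le\mathbf q$ with all degrees equal to $\beta$. By Kőnig's theorem it is a sum of $\beta$ full (perfect) matchings. Let $\beta(\mathbf q)$ be the largest such $\beta$. Clearly $\beta(\mathbf q)\le\delta(\mathbf q)$.

A *random queue matrix* $\mathbf Q$ with profile $\Lambda$ and mean degree $\mu$ has independent entries $Q_{ij}\sim\mathrm{Bin}(m,\mu\lambda_{ij}/m)$. The arrivals of $m$ slots correspond to $\mu=\rho m$. Taking $m=1$ covers random subgraphs of regular bipartite graphs.

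Fix a batch length $b$, and put
$$M(b)=\max_{\tau\le b+1}\ \mathbb E\sum_{i,j}Q_{ij}(\tau).$$
A *full-matching policy* serves either $0$ or $n$ packets in each of the slots $1,\dots,b$.

Such a policy has *$k$ levels* if there are deterministic partitions of $\{1,\dots,b\}$ into intervals, called the blocks of levels $1,\dots,k$, with the following properties:

- Each partition refines the next, and level $k$ has a single block.
- Each matching served in slots $1,\dots,b$ consists of packets that arrived in one block, and that block has already ended.

Standard batching [9] has one level. The policy of [16] has two, with its subintervals as the level-1 blocks. The policy of [1] has $k$. All three use $b=\Omega((1-\rho)^{-2}\log n)$.

## 3. Main Results and Overview

### 3.1. Main results

**Theorem 1.** *Let $1\le\kappa\le n$.*

*(a) For every $\Lambda\in\mathcal D_\kappa$ and $f\ge n$, with probability at least $1-f^{-16}$,*
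$$\beta(\mathbf Q)\ge\big\lfloor\mu-8\sqrt{\mu h_f}\big\rfloor .$$

*(b) There is a profile $\Lambda^*\in\mathcal D_\kappa$, depending only on $n$ and $\kappa$, such that whp, uniformly over $\kappa$, $m$ and $0<\mu\le m$,*
$$\beta(\mathbf Q)\le\mu-c\min\{\mu,\sqrt{\mu h}\}.$$
*For $\kappa\le\log n$, the profile $\Lambda^*$ is uniform.*

So for $\mu\gg\log n$, the shortfall $O(\sqrt{\mu\log n})$ of [16] holds throughout $\mathcal D_\kappa$ if and only if $\kappa=O(\log n)$. The next theorem places a sharper transition between about $1.44\log n$ and $5.59\log n$.

**Theorem 2.** *Fix $\varepsilon>0$, and let $n\to\infty$ with $\mu/\log n\to\infty$.*

*(a) Suppose that $\kappa\le(1-\varepsilon)\log_2n$ and $\mu\kappa/(mn)\to0$. The second condition is automatic if $\mu\le m$. Then for every $\Lambda\in\mathcal D_\kappa$, whp*
$$\beta(\mathbf Q)=\delta(\mathbf Q)=\mu-(1+o(1))\sqrt{2\mu\log n}.$$

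*(b) Suppose that $\kappa\ge(16\pi/9+\varepsilon)\log n$ and $\mu\le m$. Then for some $\Lambda\in\mathcal D_\kappa$, whp $\delta(\mathbf Q)-\beta(\mathbf Q)=\Omega(\sqrt{\mu\log n})$.*

We now turn to scheduling. Recall that $\theta_k=2^{k-1}/(2^k-1)$.

**Theorem 3.** *Let $n$ be sufficiently large, let $1/2\le\rho<1$ and $b\ge1$, and let the profile be $\Lambda^*$. The following hold even for policies that know all arrivals in advance.*

*(a) Every full-matching policy has $M(b)\ge cn\min\{b,\sqrt{bh}\}$.*

*(b) Every $k$-level policy has $M(b)\ge cn\min\{b,\,h^{1-\theta_k}b^{\theta_k}\}$, with $c$ independent of $k$.*

*(c) Suppose that, with probability at least $1/2$, a policy serves $n$ packets in every one of the slots $d+1,\dots,b$. Then $d\ge(1-\rho)b+c\min\{b,\sqrt{bh}\}$.*

For uniform rates and $b=\Omega((1-\rho)^{-2}\log n)$, part (b) gives
$$M(b)=\Omega\big(n(1-\rho)^{-2^k/(2^k-1)}\log n\big).$$
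Hence the bounds of [16] and [1] are optimal in order for their classes and batch lengths, whenever $(1-\rho)^{-1}\le n^{O(1)}$.

**Theorem 4.** *Let $\Lambda\in\mathcal D_\kappa$, $1/2\le\rho<1$ and $f\ge\max\{n,b\}$. Put*
$$I=\big\lceil100\sqrt{bh_f}\big\rceil,\qquad d=\lceil(1-\rho)b\rceil+2I .$$
*There is an online full-matching policy that, with probability at least $1-2f^{-15}$, serves $n$ packets in every one of the slots $d+1,\dots,b$. It satisfies $M(b)\le n(d+1)$, and it needs to know $\kappa$ but not $\Lambda$.*

Thus for $b\le n^{O(1)}$, the least start-up delay that permits waste-free service is
$$(1-\rho)b+\Theta\big(\min\{b,\sqrt{bh}\}\big)$$
in the worst case over $\mathcal D_\kappa$. If also $(1-\rho)^2b=O(h)$, then Theorem 3(a) is tight in order.

### 3.2. Overview

An envelope exists if and only if a family of cut inequalities holds. Under uniform rates, the nearly tight cuts involve only a few ports. A non-uniform profile can also have about $\kappa$ weakly connected blocks, and these create exponentially many nearly tight cuts. The two sources of entropy add, which gives $\kappa+\log n$.

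The second source is real. A single input can send its traffic along about $\kappa$ parallel routes, and each route carries only the minimum of two independent packet counts. Each route then loses order $\sqrt{\mu/\kappa}$, for a total of order $\sqrt{\mu\kappa}$.

A $k$-level policy pays this loss again in every block. The policy of Theorem 4 avoids the repetition by carrying unserved packets forward.

## 4. Preliminaries

**Cuts.** Let $S\subseteq V$. A port is *forward* for $S$ if it is an input in $S$ or an output outside $S$. A pair with exactly one end in $S$ *crosses* $S$. A crossing pair is *forward* if both its ends are forward, and *backward* if neither is. These are the only possibilities. The *crossing weight* of a port is the total weight of the crossing pairs at that port.

Write $q^+(S)$ and $q^-(S)$ for the sums of a matrix $\mathbf q$ over the forward and backward pairs. Let $\chi(S)$ be the number of inputs in $S$ minus the number of outputs in $S$. Then
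$$\chi(S)=\lambda^+(S)-\lambda^-(S),\qquad\text{and we put}\quad w(S)=\lambda^+(S)+\lambda^-(S).$$
Call $S$ *positive* if $\chi(S)\ge1$. A positive set satisfies
$$1\le\chi(S)\le\lambda^+(S)\le w(S)\le2\lambda^+(S).\tag{1}$$

The Gale–Ryser criterion [16, Section 5] states that $\mathbf q$ has a $\beta$-lower envelope if and only if
$$q^+(S)\ge\beta\chi(S)\quad\text{for all positive }S.\tag{2}$$

For a random queue matrix, define
$$Z(S)=Q^+(S)-Q^-(S)-\mu\chi(S)=\sum_{\text{inputs }v\in S}(\deg v-\mu)-\sum_{\text{outputs }v\in S}(\deg v-\mu).\tag{3}$$
This variable has mean zero and variance at most $\mu w(S)$.

**Concentration inequalities.** Let $X$ be a sum of independent Bernoulli variables. Let $Y$ be a sum of independent centered variables bounded by $1$, with $\operatorname{Var}Y\le v$. The Chernoff and Bernstein bounds [2] give, for $x>0$,
$$\mathbb P\big(X<\mathbb EX-\sqrt{2x\,\mathbb EX}\big)\le e^{-x},\quad \mathbb P(X\ge x)\le\Big(\frac{e\,\mathbb EX}{x}\Big)^x,\quad \mathbb P\big(|Y|>\sqrt{2vx}+x\big)\le2e^{-x}.\tag{4}$$

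We also use Kolmogorov's converse [14, Theorem 5.2.2]. For each $\gamma>0$ there are $x_0,c_0>0$ such that, if $v=\operatorname{Var}Y$ and $x_0\le x\le c_0\sqrt v$, then
$$\mathbb P(Y\le-x\sqrt v)\ge e^{-(1+\gamma)x^2/2}.\tag{5}$$

Harris's inequality [2] says that an increasing and a decreasing function of independent variables have non-positive covariance.

**Tree packing.** We use the fractional Tutte–Nash-Williams theorem [10, Chapter 51]. Suppose that in a weighted graph, every partition of the vertices into $r$ classes has weight at least $r-1$ between classes. Then there is a random spanning tree that contains each edge with probability at most its weight.

## 5. Lower Envelopes of Non-Uniform Queue Matrices

### 5.1. Counting cuts

The use of tree packings to count cuts goes back to Karger [6].

**Lemma 1.** *For $\Lambda\in\mathcal D_\kappa$ and $0<z\le1$,*
$$\sum_{S\subseteq V}z^{8w(S)}\le16^\kappa e^{2nz}.$$

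*Proof.* For a partition $\mathcal P$ of $V$, let $\lambda(\mathcal P)$ be the weight between its parts. Choose $\mathcal P$ to minimize $\lambda(\mathcal P)-|\mathcal P|/8$. Comparison with the trivial partition gives
$$\sum_{U\in\mathcal P}w(U)=2\lambda(\mathcal P)<|\mathcal P|/4.$$
So more than half of the parts have $w(U)<1/2$.

Such a part has $u\ge2$ ports. Its internal weight is $(u-w(U))/2\ge3u/8$, spread over at most $u^2/4$ pairs. By Cauchy–Schwarz it contributes at least $9/16$ to $\sum_{i,j}\lambda_{ij}^2$. This sum is at most $\kappa$, so $|\mathcal P|\le4\kappa$.

By minimality, splitting any part into $r$ classes cuts weight at least $(r-1)/8$. Apply tree packing in each part. We get a random spanning forest $F$ of $V$ that has at most $4\kappa$ components and contains each pair with probability at most $8\lambda_{ij}$.

Let $F(S)$ count the edges of $F$ that cross $S$. Then $\mathbb EF(S)\le8w(S)$, so Jensen's inequality gives $z^{8w(S)}\le\mathbb Ez^{F(S)}$. For a fixed forest, $S$ is determined by the side of one root in each component and by the set of crossing edges. Hence $\sum_Sz^{F(S)}\le2^{4\kappa}(1+z)^{2n}$. ∎

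**Lemma 2.** *Let $\Lambda\in\mathcal D_\kappa$ and $f\ge n$, and write $\bar w=\max\{1,w(S)\}$. With probability at least $1-f^{-16}$, all of the following hold:*
$$Q^+(S)\ge\big(\mu-8\sqrt{\mu h_f}\big)\lambda^+(S)\quad\text{for all positive }S,\tag{6}$$
$$Q^-(S)\ge\mu\lambda^-(S)-7\sqrt{\mu h_f}\,\bar w,\qquad|Z(S)|\le\big(7\sqrt{\mu h_f}+24h_f\big)\bar w\quad\text{for all }S.\tag{7}$$

*Proof.* Put $x(S)=8w(S)\log n+16h_f$. Lemma 1 with $z=1/n$ gives
$$\sum_Se^{-x(S)}\le e^216^\kappa e^{-16\kappa}f^{-16}\le f^{-16}/4.$$
Apply (4) with $x=x(S)$ to the lower tails of $Q^+(S)$ and $Q^-(S)$, and to $Z(S)$. For positive $S$, (1) gives $x(S)\le32h_f\lambda^+(S)$, which yields (6). For every $S$ we have $x(S)\le24h_f\bar w$, which yields (7). ∎

*Proof of Theorem 1(a).* The claim is trivial if $\mu<8\sqrt{\mu h_f}$. Otherwise combine (6), (1) and (2). ∎

**Remark.** These proofs use only $\sum_{i,j}\lambda_{ij}^2\le\kappa$. Theorems 1(a) and 4 therefore hold under this weaker assumption.

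### 5.2. Chain profiles

The following is a weighted form of the graphs in [5, Section 4]. Fix integers $P\ge2$ and $L\ge1$. Set aside one input, the *source*, and one output, the *sink*. Divide the other ports as evenly as possible into $PL$ *groups*, each with equally many inputs and outputs. Arrange the groups in $P$ chains of length $L$.

Each chain has $L+1$ *links*:

- from the source to the outputs of its first group;
- from the inputs of each group to the outputs of the next;
- from the inputs of its last group to the sink.

Spread weight $1/P$ evenly over the pairs of each link. Inside a group with $g$ inputs, give every pair the weight $(1-1/(Pg))/g$. All other weights are zero. This matrix is doubly stochastic, and it lies in $\mathcal D_\kappa$ if every group has $g\ge n/\kappa$.

Let $N_{p,l}$ count the packets on link $l$ of chain $p$. These counts are independent and have mean $\nu=\mu/P$. If $\mu\le m$, each is a sum of Bernoulli variables with parameters at most $1/P$.

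In a lower envelope, the inputs and the outputs of a group carry equally many packets. So the envelope uses the same number of packets on every link of a chain. Counting at the source gives
$$\beta(\mathbf Q)\le\Sigma:=\sum_{p=1}^P\min_{0\le l\le L}N_{p,l}.\tag{8}$$
Since $(\min_lN_{p,l}-\nu)^2\le\sum_l(N_{p,l}-\nu)^2$, we have $\operatorname{Var}\Sigma\le(L+1)\mu$.

*Proof of Theorem 1(b).* First let $\kappa\le\log n$, and take the uniform profile. The input degrees are independent.

- If $\mu\le\frac12\log n$, each is zero with probability at least $n^{-0.6}$. So $\beta(\mathbf Q)=0$ whp.
- If $\mu>\frac12\log n$, each has variance at least $\mu/2$. Apply (5) with $\gamma=1$ and $x$ a small multiple of $\sqrt{\log n}$. Each degree is at most $\mu-c\sqrt{\mu\log n}$ with probability at least $n^{-1/4}$, so whp at least one is.

Since $h\le2\log n$, this proves the claim in this case.

Now let $\kappa>\log n$. Take the chain profile with $L=1$ and $P=\lfloor(n-1)/\lceil n/\kappa\rceil\rfloor$. For large $n$ we have $P\ge h/5$.

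If $\mu\le\sqrt P$, then $\min\{N_{p,0},N_{p,1}\}\le N_{p,0}N_{p,1}$ gives $\mathbb E\Sigma\le\mu^2/P$. Hence $\mathbb P(\Sigma>\mu/2)\le2/\sqrt P$.

If $\mu>\sqrt P$, consider $D=N_{p,0}-N_{p,1}$. It is centered, its variance $v$ is at least $\nu$, and $\mathbb ED^4\le v+3v^2$. Hölder's inequality gives
$$\mathbb E|D|\ge\frac{v^{3/2}}{\sqrt{\mathbb ED^4}}\ge\tfrac12\min\{\nu,\sqrt\nu\}.$$
The mean of the smaller count is $\nu-\mathbb E|D|/2$. Therefore $\mathbb E\Sigma\le\mu-\frac14\min\{\mu,\sqrt{\mu P}\}$. By Chebyshev's inequality,
$$\mathbb P\Big(\Sigma>\mu-\tfrac18\min\{\mu,\sqrt{\mu P}\}\Big)\le\frac{128}{\min\{\mu,P\}}\le\frac{128}{\sqrt P}.$$
In both cases (8) finishes the proof. ∎

*Proof of Theorem 2(b).* Take $L=2$ and $P=\lfloor(8\pi/9+\varepsilon/4)\log n\rfloor$. For large $n$ the profile lies in $\mathcal D_\kappa$. Here $\nu\to\infty$, and each link count has variance $(1-o(1))\nu$.

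The minimum of three independent standard normal variables has mean $-3/(2\sqrt\pi)$. The central limit theorem, with the bounded second moments of the normalized counts, shows that each chain contributes $\nu-(3/(2\sqrt\pi)+o(1))\sqrt\nu$ to $\mathbb E\Sigma$. By (8) and Chebyshev's inequality, whp
$$\beta(\mathbf Q)\le\mu-(1+o(1))\sqrt{\frac{9\mu P}{4\pi}}=\mu-(1+o(1))\sqrt{\Big(2+\frac{9\varepsilon}{16\pi}\Big)\mu\log n}.$$
On the other hand, (4) and a union bound give $\delta(\mathbf Q)\ge\mu-(1+o(1))\sqrt{2\mu\log n}$ whp. ∎

### 5.3. Equality with the minimum degree

Assume the hypotheses of Theorem 2(a), with $\varepsilon\le1/2$ without loss of generality. Put
$$\Delta=n/\kappa,\qquad s=\sqrt{2\mu\log n},\qquad\alpha=1-\varepsilon/4.$$
Then all weights are at most $1/\Delta$. Also $\log n=o(s)$, $s=o(\mu)$ and $\alpha^2\ge1-\varepsilon/2$.

Fix $\eta\in(0,1/10]$, to be chosen small in terms of $\varepsilon$. Implied constants may depend on $\eta$ unless stated otherwise. A *scale* is a power of two $W$ with $1\le W\le2n^{0.99}$.

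The first lemma writes each cut as one of a few reference cuts, modified at ports that clearly lie on the wrong side.

**Lemma 3.** *For each scale $W$ there are a family $\mathcal G_W$ of at most $n^{1-\varepsilon+o(1)}(\log n)^{O(W)}$ sets, and a set $\mathcal L_W$ of pairs of total weight $O(\kappa W)$, with the following property. Every $S$ with $w(S)\le W$ can be written as $S_1\triangle X$, where $S_1\in\mathcal G_W$ and:*

*(i) every pair crossing $S$ belongs to $\mathcal L_W$ or has an end in $X$;*

*(ii) every $v\in X$ has weight at least $1-2\eta$ on pairs that cross $S$ and have their other end outside $X$.*

*In particular,*
$$|X|\le2w(S),\qquad w(S_1)\le w(S)-(1-4\eta)|X|.\tag{9}$$

*Proof.* Start from the partition $\{V\}$. Whenever a part can be split into two sets of size at least $\eta\Delta$ with weight at most $W$ between them, split it. At the end there are at most $2\kappa/\eta$ parts, and the weight between parts is $O(\kappa W)=o(\Delta)$.

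A part with $u$ ports has internal weight at most $u^2/(4\Delta)$. So it sends weight at least $u(1-u/(2\Delta))$ to other parts. As $u\ge\eta\Delta$, this forces $u\ge(2-o(1))\Delta$. Thus there are at most $(1+o(1))\kappa$ parts.

Let $E$ be the set of ports that send weight more than $\eta$ to other parts. Then $|E|=O(\kappa W)$. Let $\mathcal L_W$ consist of the pairs that join different parts or touch $E$.

Suppose that $w(S)\le W$. No part can be split further, so each part has fewer than $\eta\Delta$ ports on one side of $S$. Let $S_0$ be the union of the parts that lie mostly in $S$. Put
$$X=(S\triangle S_0)\setminus E,\qquad S_1=S\triangle X.$$
Since $S_1$ agrees with $S_0$ outside $E$, every pair crossing $S_1$ lies in $\mathcal L_W$. This gives (i).

A port $v\in X$ sends weight at least $1-\eta$ to its own part. At most $\eta$ of this goes to $S\triangle S_0$. The rest goes to ports outside $X$ on the other side of $S$. This gives (ii). Moving $X$ removes crossing weight at least $1-2\eta$ per port and adds at most $2\eta$, which gives (9).

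It remains to count the sets $S_1$. There are at most $2^{(1+o(1))\kappa}\le n^{1-\varepsilon+o(1)}$ choices of $S_0$. Given $S_0$, predict that $v\in E$ lies in $S$ if and only if it sends weight at least $1/2$ to $S_0$.

Since $|S\triangle S_0|\le|E|+2W=o(\Delta)$, a wrongly predicted port has crossing weight at least $0.4$. The crossing weights sum to $2w(S)$, so at most $5W$ predictions are wrong. The set of wrong predictions determines $S_1$, and there are $\sum_{r\le5W}\binom{|E|}{r}\le(\log n)^{O(W)}$ choices for it. ∎

Call a port *low* if its degree is less than $\mu-\alpha s$. By (4), each port is low with probability at most $n^{-\alpha^2}\le n^{-3/4}$. Being low is a decreasing event. So Harris's inequality shows that, for any fixed set of pairs of total weight $y$,
$$\mathbb E[\text{number of packets on these pairs that touch a low port}]\le2\mu y\,n^{-\alpha^2}.\tag{10}$$

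**Lemma 4.** *With high probability, all of the following hold.*

*(a) We have $\mu-\delta(\mathbf Q)=(1+o(1))s$. All degrees lie within $2s$ of $\mu$, and at most $n^{1/3}$ ports are low.*

*(b) If $w(S)>1/2$, then $|Z(S)|=O(sw(S))$ and $Q^-(S)\ge\mu\lambda^-(S)-O(sw(S))$. If $w(S)>n^{0.99}$, then $|Z(S)|\le sw(S)/2$.*

*(c) For every scale $W$ and every $S_1\in\mathcal G_W$ with $w(S_1)\le W$,*
$$|Z(S_1)|\le\alpha s\sqrt{w(S_1)}+2\eta sW.$$

*(d) Every port has at most $\eta^2\mu$ packets whose other end is low. For every scale $W$, at most $\eta^2\mu W$ packets on $\mathcal L_W$ touch a low port.*

*(e) If $w(S)\le1/2$, then $Q^+(S)$ is at least the number of packets on backward pairs of $S$ that touch a low port.*

*Proof.* (a) The input degrees are independent and have variance $(1-o(1))\mu$. So (5) gives $\delta(\mathbf Q)\le\mu-(1-o(1))s$ whp. The other claims follow from (4), a union bound, and Markov's inequality.

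(b) The first assertion is (7) with $f=n$. For the second, Lemma 1 with $z=n^{-0.01}$ gives
$$\sum_{S:\,w(S)>n^{0.99}}n^{-0.1w(S)}\le16^\kappa\exp\big(2n^{0.99}-0.02n^{0.99}\log n\big)=o(1).$$
Now apply (4) with $x=0.1w(S)\log n$.

(c) Apply (4) with $x=(\alpha^2+\eta^2W)\log n$. We have $|\mathcal G_W|e^{-x}\le n^{-\varepsilon/2+o(1)}$, and there are $O(\log n)$ scales. The resulting bound is at most $\alpha s\sqrt{w(S_1)}+\eta sW+x$, and $x=o(sW)$.

(d) Fix a port $u$. The ports of the opposite type have independent packet sets. Condition on which of them are low, and suppose that at most $n^{1/3}$ are. By Harris's inequality, the counts between $u$ and these low ports are stochastically dominated by their unconditioned laws, and they remain independent.

Their sum is therefore dominated by a sum of independent Bernoulli variables with mean at most $\mu n^{1/3}/\Delta\le\mu n^{-1/2}$. By (4), it exceeds $\eta^2\mu$ with probability $o(1/n)$. This proves the first assertion. The second follows from (10) and Markov's inequality.

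(e) Apply Lemma 3 with $W=1$. By (ii), $X$ is empty, so $S\in\mathcal G_1$. Also $|\chi(S)|<1$, so $\lambda^+(S)=\lambda^-(S)=:y$. Let $N$ be the number of packets in question.

- If $\mu y\le8\log n$, then (10) gives $\mathbb P(N\ge1)\le16n^{-\alpha^2}\log n$.
- Otherwise $\mathbb P(N>\mu y/2)\le4n^{-\alpha^2}$, and (4) gives $\mathbb P(Q^+(S)<\mu y/2)\le1/n$.

A union bound over the at most $n^{1-\varepsilon+o(1)}$ members of $\mathcal G_1$ completes the proof. ∎

*Proof of Theorem 2(a).* Assume the conclusions of Lemma 4, and write $\delta=\delta(\mathbf Q)$. By (2), it suffices to show that for every $T\subseteq V$,
$$\Phi(T):=Q^+(T)-\delta\chi(T)=Q^-(T)+Z(T)+(\mu-\delta)\chi(T)\ge0.$$

We first move the low ports that could cause a violation. Let $Y$ be the set of low ports that are forward for $T$ and have crossing weight more than $1/2$. Put $S=T\triangle Y$. Since $|Y|=o(\Delta)$:

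(∗) With respect to $S$, every port of $Y$, and every low forward port, has crossing weight at most $1/2+o(1)$.

By (3), passing from $S$ to $T$ increases $Z+(\mu-\delta)\chi$ by $\sum_{v\in Y}(\deg v-\delta)\ge0$. Let $N$ count the packets on backward pairs of $S$ that touch $Y$. The other backward pairs of $S$ remain backward for $T$. Hence
$$\Phi(T)\ge\Phi(S)-N=\big[Q^-(S)-N\big]+Z(S)+(\mu-\delta)\chi(S),\tag{11}$$
and the bracket is non-negative.

Write $w=w(S)$. If $1/2<w\le n^{0.99}$, choose the scale with $W/2<w\le W$, and write $S=S_1\triangle X$ as in Lemma 3. Let $X^+$ be the set of ports in $X$ that are forward for $S$, and let $X^-=X\setminus X^+$. By (∗) and (ii), the sets $X$ and $Y$ are disjoint, and $X^+$ contains no low port.

*Case 1: $w\le1/2$.* Here $\chi(S)=0$, so $\Phi(S)=Q^+(S)$. Lemma 4(e) gives $Q^+(S)\ge N$.

*Case 2: $w>1/2$ and $\lambda^-(S)\ge\eta w$.* If $w\le n^{0.99}$, then (i), Lemma 4(d) and (9) give
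$$N\le\eta^2\mu(W+|X|)\le4\eta^2\mu w\le\eta\mu w/2.$$
If $w>n^{0.99}$, the same final bound follows from $N\le2\mu n^{1/3}$. By (11), Lemma 4(b) and $|\chi(S)|\le w$,
$$\Phi(T)\ge\eta\mu w/2-O(sw)>0.$$

*Case 3: $w>1/2$ and $\lambda^-(S)<\eta w$.* Now $\chi(S)\ge(1-2\eta)w$. By (11), it suffices to show that
$$-Z(S)\le(\mu-\delta)(1-2\eta)w.\tag{12}$$
For $w>n^{0.99}$ this follows from Lemma 4(a) and (b).

Otherwise, (3) gives
$$Z(S)=Z(S_1)+\sum_{v\in X^+}(\deg v-\mu)-\sum_{v\in X^-}(\deg v-\mu).$$
By (ii), $|X^-|\le2\lambda^-(S)\le2\eta w$. No port of $X^+$ is low, so Lemma 4(a) and (c) give
$$-Z(S)\le\alpha s\big(\sqrt{w(S_1)}+|X^+|\big)+8\eta sw.$$

By (9), $w(S_1)+|X^+|\le(1+8\eta)w$. If $w(S_1)\ge1$, then $\sqrt{w(S_1)}\le w(S_1)$. If $w(S_1)<1$, then $\chi(S_1)=0$, so
$$|X^+|\ge|X^+|-|X^-|=\chi(S)\ge(1-2\eta)w.$$
In that case $w(S_1)\le10\eta w$, and so $\sqrt{w(S_1)}\le\sqrt{20\eta}\,w$ because $w>1/2$. Either way,
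$$-Z(S)\le\big(\alpha+16\eta+\sqrt{20\eta}\big)sw.$$
Since $\alpha<1$ and $\mu-\delta=(1+o(1))s$, inequality (12) holds once $\eta$ is small enough in terms of $\varepsilon$. ∎

## 6. Policy Description

We now define the policy of Theorem 4, with $I$ and $d$ as given there.

1. Idle in slots $1,\dots,d$.
2. At the end of each slot $\tau=d+uI<b$, for $u=0,1,\dots$, choose any $I$-lower envelope of the matrix of *all* waiting packets.
3. Serve its $I$ full matchings in the next $I$ slots, stopping at slot $b$.
4. If no such envelope exists, idle through slot $b$.

In [16], each envelope is drawn from the preceding subinterval alone, so the subintervals must shrink. Here leftover packets remain eligible, and the subintervals have constant length.

The distribution of the leftovers depends on earlier choices, but their degrees do not. Combining known degrees with fresh random arrivals is an idea that Ameen and Wang [1] use for uniform rates.

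## 7. Policy Analysis

### 7.1. Lower bounds

*Proof of Theorem 3.* Let $\mathbf A$ be the arrivals in an interval of length $T$, and let $|\mathbf A|$ be their number. Put $\mu=\rho T\ge1/2$.

The variable $|\mathbf A|/n$ has mean $\mu$ and variance at most $\mu/n$. By Chebyshev's inequality and Theorem 1(b), with probability at least $1/2$ it exceeds $\beta(\mathbf A)$ by at least $c\min\{\mu,\sqrt{\mu h}\}$. It is never smaller than $\beta(\mathbf A)$. Therefore
$$\mathbb E\big[|\mathbf A|-n\beta(\mathbf A)\big]\ge cn\min\{T,\sqrt{Th}\}.\tag{13}$$

(a) A full-matching policy serves at most $n\beta(\mathbf A(b))$ packets in the first $b$ slots. Apply (13) with $T=b$.

(b) Put $D=M(b)/n$, and let $T_j$ be the length of a longest level-$j$ block. No packet is served before its level-1 block ends, so $T_1\le2D$.

Consider a longest block $B$ of level $j+1$. Until $B$ ends, its packets can be served only in matchings drawn from within one of its level-$j$ blocks. A level-$j$ block with arrivals $\mathbf A$ supplies at most $\beta(\mathbf A)$ such matchings. Summing (13) over the level-$j$ blocks $B'\subseteq B$ gives
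$$D\ge c\sum_{B'}\min\big\{|B'|,\sqrt{|B'|h}\big\}\ge c\,T_{j+1}\min\big\{1,\sqrt{h/T_j}\big\}.$$

Fix this constant with $c\le1/2$, and put $x=D/(ch)$. Then
$$T_1/h\le x,\qquad T_{j+1}/h\le x\max\big\{1,\sqrt{T_j/h}\big\}.$$
If $x\le1$, induction gives $T_j/h\le x$ for all $j$, so $D\ge cb$. If $x>1$, induction gives $T_j/h\le x^{2-2^{1-j}}$. Since $T_k=b$, it follows that $x\ge(b/h)^{\theta_k}$.

(c) The hypothesis gives $\beta(\mathbf A(b))\ge b-d$ with probability at least $1/2$. For large $n$, Theorem 1(b) then forces $b-d\le\rho b-c\min\{b,\sqrt{bh}\}$. ∎

### 7.2. No waste when leftovers are carried forward

*Proof of Theorem 4.* If $d\ge b$, the policy idles and the claims are immediate. So assume $d<b$. Then $2I\le b$, which gives
$$h_f\le\sqrt{bh_f}/200,\qquad\sqrt{Ih_f}\le\sqrt{bh_f}\le I/100.$$

For each decision time $\tau=d+uI<b$, apply Lemma 2 to the older arrivals $\mathbf A(\tau-I)$ and to the recent arrivals
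$$\mathbf R=\mathbf A(\tau)-\mathbf A(\tau-I).$$
All the conclusions hold simultaneously with probability at least $1-2bf^{-16}\ge1-2f^{-15}$. On this event we prove, by induction on $u$, that the required envelope exists.

At time $\tau$, the policy has served $\tau-d$ full matchings. All of them were chosen by time $\tau-I$, so none uses a packet of $\mathbf R$. The waiting packets form $\mathbf H+\mathbf R$, where $\mathbf H\ge0$ is $\mathbf A(\tau-I)$ minus these matchings.

Let $S$ be positive. Every full matching has exactly $\chi(S)$ more forward pairs than backward pairs. Writing $Z$ for the variable (3) associated with $\mathbf A(\tau-I)$, we get
$$H^+(S)\ge H^+(S)-H^-(S)=\big[\rho(\tau-I)-(\tau-d)\big]\chi(S)+Z(S).$$
The bracket equals $d-(1-\rho)\tau-\rho I$, which is at least $I$. By (7) and (1),
$$|Z(S)|\le8\sqrt{bh_f}\,w(S)\le0.16\,I\lambda^+(S).$$
By (6), applied to the recent arrivals,
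$$R^+(S)\ge\big(\rho I-8\sqrt{\rho Ih_f}\big)\lambda^+(S)\ge0.42\,I\lambda^+(S).$$
Hence $H^+(S)+R^+(S)\ge I\chi(S)$. By (2) an $I$-lower envelope exists, which completes the induction.

Finally, for $\tau\le b$, the expected number of packets waiting after slot $\tau$ is at most
$$\rho n\tau-n(\tau-d)^+(1-2f^{-15})\le nd+2nbf^{-15}\le n(d+1).$$ ∎

## 8. Discussion

Lower envelopes tolerate a logarithmic amount of non-uniformity at no cost in order, and in the worst case they tolerate no more. The exponent $4/3$ of [16] is the exact price of two levels at the usual batch length. More levels reduce the exponent, but they cannot remove the loss caused by chain profiles. At that batch length, a batching policy that reaches the conjectured scaling for all rates must serve some partial matchings during its first batch.

Two questions remain. First, Theorem 2 leaves the critical value of $\kappa/\log n$ between $1/\log2$ and $16\pi/9$. The upper value comes from chains with three links, and we do not know whether another network is worse. Second, the bounds in Table 1 for $k$-level policies under worst-case rates are lower bounds only. We have matched them by an upper bound only for the unrestricted full-matching class, and only within one batch.
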